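\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Austern--Maleki Central Limit Theorem\\ for Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{X_i\}_{i\in\mathbb{Z}}$ be a stationary ergodic process on a finite alphabet of $l$ letters, with entropy rate $H$, and let $K$ denote Kolmogorov complexity. Under a polynomial mixing condition and an exponential Markov approximation condition, Austern and Maleki proved that
\[
\frac{K(X_1,\dots,X_n)-nH}{\sqrt n}\rightarrow_d N(0,\sigma^2).
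\]
We give a short proof under weaker forms of both conditions. We assume that the $\alpha$-mixing coefficients are $O(n^{-\gamma})$ for some $\gamma>2$, and that truncating the past to $m$ letters changes the conditional log-probability of the next letter by $O(l^{-Cm})$ in $L^1$, for some $C>1$. The only limit theorem we quote is the classical one for stationary ergodic martingale differences.
\end{abstract}

\section{Introduction}

\subsection{Motivation and objective}

Kolmogorov complexity measures how far an individual word can be compressed when any algorithm may be used to recover it. Fix a universal Turing machine $U$.

\begin{definition}
The Kolmogorov complexity $K(x)$ of a binary word $x$ is the least length of a binary program on which $U$ halts with output $x$. Words over another finite alphabet are identified with their binary representations. As usual, the representation is one-to-one and can be computed from descriptions of the letters.
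\end{definition}

Write $X_{i:j}=(X_i,\dots,X_j)$. For a stationary ergodic process on a finite alphabet, $K(X_{1:n})/n$ converges almost surely to the entropy rate \cite{ZL,Brudno}. Austern and Maleki \cite{AM} showed that the fluctuations around this limit are Gaussian, provided the process mixes quickly and is close to its Markov approximations. The law of the process need not be computable.

Our objective is a simple proof of their theorem. The idea is to compare $K(X_{1:n})$ with the information in $X_{1:n}$ given the \emph{entire past},
\[
S_n=-\log P(X_{1:n}\mid X_0,X_{-1},\dots).
\]
The comparison is a counting argument that uses no mixing. Moreover, $S_n$ is a partial sum of one fixed stationary sequence, whose terms have \emph{bounded} conditional means. This boundedness reduces the use of mixing to the covariance of two indicators, which is what the mixing coefficient controls by definition.

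\subsection{Related work}

The only earlier proof of the theorem that we know is the original one; all our comparisons refer to the arXiv version \cite{AM}. It describes $X_{1:n}$ through its Markov type of an order growing with $n$, which produces a triangular array. It then adapts a Berry--Esseen bound for mixing sequences to this array, and proves convergence of the row variances by a long series of covariance estimates. The converse needs a further comparison with $-\log P(X_{1:n})$, and the case $\sigma=0$ is treated separately. We keep from \cite{AM} the use of a Markov approximation of logarithmic order. None of the other steps just listed is needed here.

The closest results outside algorithmic information theory concern $-\log P(X_{1:n})$. Under mixing and regularity conditions, Ibragimov \cite{Ib62} proved its asymptotic normality, and Philipp and Stout \cite{PS} proved an almost sure invariance principle; see also Haydn \cite{Haydn}. Kontoyiannis \cite{Kon} and Kontoyiannis and Verd\'u \cite{KV} transferred such results to code lengths. One could approach the theorem by combining this work with a redundancy bound for a universal code, such as the one in \cite[Section 4]{Deb}. That route would quote the limit theorem for the information, which is the main analytic step. We prove this step directly.

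Our individual tools are classical. Bounding from one side by conditioning on the infinite past, and from the other by a Markov approximation, is the sandwich idea of Algoet and Cover \cite{AC}. Our lower bound is a conditional form of Barron's lemma \cite{Barron}, in its version for codes without the prefix property \cite[Theorem 4]{KV}. Our upper bound is a two-part code with rounded parameters, as in Rissanen \cite{Ris}, together with coding by rank \cite[Theorem 2]{KV}. Writing a covariance as an integral of covariances of indicators goes back to Hoeffding, and was used for mixing sequences by Rio \cite{Rio}. The martingale decomposition is Gordin's \cite{Gordin}. Our contribution is the way these are combined, and all of these steps are proved below.

\section{Main result}

Let $\{X_i\}_{i\in\mathbb{Z}}$ be a stationary process with values in $A=\{a_1,\dots,a_l\}$. As in \cite{AM}, we assume throughout that each letter has finite complexity, so that the alphabet can be built into a program. Logarithms are in base $2$, and $\F_j=\sigma(X_i: i\le j)$. For a finite-valued random variable $V$ and a $\sigma$-field $\mathcal{G}$, we write $P(V\mid\mathcal{G})$ for the function $v\mapsto P(V=v\mid\mathcal{G})$ evaluated at $v=V$. It is almost surely positive. Put
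\[
Z_j=-\log P(X_j\mid \F_{j-1}),\qquad Z_j^m=-\log P(X_j\mid X_{j-m:j-1}).
\]
The entropy rate is $H=\E Z_0=H(X_0\mid X_{-1},X_{-2},\dots)$. By the chain rule,
\[
S_n=-\log P(X_{1:n}\mid\F_0)=Z_1+\dots+Z_n .
\]

Two kinds of coefficients describe the dependence in the process.

\begin{definition}
The $\alpha$-mixing coefficients are
\[
\alpha(n)=\sup\big\{|P(B\cap B')-P(B)P(B')| : B\in\F_0,\ B'\in\sigma(X_i:i\ge n)\big\}.
\]
\end{definition}

\begin{definition}
The errors of the Markov approximation of order $m$ are
\[
\varepsilon(m)=\E|Z_0^m-Z_0|,\qquad \nu_\delta(m)=\E|Z_0^m-Z_0|^{\frac{2+\delta}{1+\delta}}\quad(\delta>0).
\]
\end{definition}

The following is the main theorem of \cite{AM}, where it is Theorem 3. That paper also gives concentration bounds for Markov chains, which we do not treat.

\begin{theorem}[Austern and Maleki]\label{thm:AM}
Let $\{X_i\}$ be a stationary ergodic process on $A$. Suppose that for some $\beta>1$, $C>1$ and $\delta\in(0,1]$,
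\[
\alpha(n)=O\Big(n^{-\beta\frac{(2+\delta)(1+\delta)}{\delta^2}}\Big)
\qquad\text{and}\qquad
\nu_\delta(m)^{\frac{1+\delta}{2+\delta}}=O(l^{-Cm}).
\]
Then
\begin{equation}\label{eq:sigma}
\sigma^2=\var(Z_0)+2\sum_{k\ge1}\cov(Z_0,Z_k)
\end{equation}
is finite, and
\begin{equation}\label{eq:clt}
\sqrt n\left(\frac{K(X_{1:n})}{n}-H\right)\rightarrow_d N(0,\sigma^2).
\end{equation}
\end{theorem}

Here $N(0,0)$ is the point mass at $0$. We prove the following more general statement.

\begin{theorem}\label{thm:main}
Let $\{X_i\}$ be a stationary ergodic process on $A$. Suppose that for some $\gamma>2$ and $C>1$,
\[
\alpha(n)=O(n^{-\gamma})\qquad\text{and}\qquad \varepsilon(m)=O(l^{-Cm}).
\]
Then the series in \eqref{eq:sigma} converges absolutely, and \eqref{eq:clt} holds.
\end{theorem}

Theorem \ref{thm:main} implies Theorem \ref{thm:AM}. Indeed, $(2+\delta)(1+\delta)/\delta^2\ge6$ for $\delta\in(0,1]$, and $\varepsilon(m)\le\nu_\delta(m)^{\frac{1+\delta}{2+\delta}}$ by Jensen's inequality.

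If $l=1$, then $Z_j=0$ and $K(X_{1:n})=O(\log n)$, so both theorems are trivial. From now on $l\ge2$. The proof consists of two independent lemmas, proved in Sections \ref{sec:compare} and \ref{sec:gauss}.

\begin{lemma}\label{lem:compare}
There is a constant $c$, depending only on $U$ and the alphabet, such that for every stationary process on $A$ and all $n\ge2$, $m\ge1$,
\[
\E|K(X_{1:n})-S_n|\le n\,\varepsilon(m)+c\,l^m\log n .
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Under the assumptions of Theorem \ref{thm:main}, the series in \eqref{eq:sigma} converges absolutely, and $(S_n-nH)/\sqrt n\rightarrow_d N(0,\sigma^2)$.
\end{lemma}

\section{Proof}

\subsection{Background on Kolmogorov complexity}

We use two immediate consequences of the definition.
\begin{itemize}
\item[(K1)] At most $2^j$ words have complexity $j$, since there are $2^j$ programs of length $j$.
\item[(K2)] If a fixed algorithm recovers $x$ from a self-delimiting binary description of length $L$, then $K(x)\le L+O(1)$, since $U$ is universal.
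\end{itemize}
An integer $s\ge0$ has a self-delimiting description of length $O(\log(s+2))$: double each binary digit and append $01$. Both facts also hold for prefix complexity, so the proof covers that version too.

\subsection{Background on martingales and conditional probabilities}

We quote the martingale form of the Lindeberg--L\'evy theorem.

\begin{theorem}[\cite{Bil}]\label{thm:mart}
Let $\{D_j\}_{j\ge1}$ be stationary and ergodic, with $\E D_1^2<\infty$ and $\E[D_j\mid D_1,\dots,D_{j-1}]=0$ for all $j$. Then $n^{-1/2}\sum_{j=1}^nD_j\rightarrow_d N(0,\E D_1^2)$.
\end{theorem}

We also use one elementary inequality. If $V$ takes values in a finite set and $w\ge0$ is a function on that set, then
\begin{equation}\label{eq:basic}
\E\left[\frac{w(V)}{P(V\mid\mathcal{G})}\,\middle|\,\mathcal{G}\right]
=\sum_{v:\,P(V=v\mid\mathcal{G})>0}w(v)\le\sum_v w(v).
\end{equation}
Taking $w=1$ gives $\E[2^{Z_k}\mid\F_{k-1}]\le l$ and $\E\, 2^{Z_k^m}\le l$. Since $Z_k\ge0$, it follows that $Z_k\in L^2$. The inequalities of Jensen and Markov now give, for $k\ge1$ and $t\ge0$,
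\begin{equation}\label{eq:bounded}
0\le\E[Z_k\mid\F_0]\le\log l,\qquad P(Z_k^m>t)\le l\,2^{-t}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:compare}}\label{sec:compare}

Write $K_n=K(X_{1:n})$ and $y^+=\max(y,0)$.

\subsubsection{Lower bound}

Apply \eqref{eq:basic} with $V=X_{1:n}$, $\mathcal{G}=\F_0$ and $w=2^{-K}$:
\[
\E\,2^{S_n-K_n}\le\sum_{x\in A^n}2^{-K(x)}\le n\log l+2 .
\]
For the last step, each integer value of $K$ in $[0,n\log l]$ contributes at most $1$ by (K1), and the remaining words contribute at most $l^n2^{-n\log l}=1$ in total. Since $2^{y^+}\le1+2^y$, Jensen's inequality gives
\begin{equation}\label{eq:lower}
\E(S_n-K_n)^+\le\log(n\log l+3).
\end{equation}

\subsubsection{Upper bound}

The transition probabilities may be incomputable, so we round them. For $u\in A^m$ and $a\in A$, let
\[
T(a\mid u)=\big\lceil n\,P(X_0=a\mid X_{-m:-1}=u)\big\rceil\in\{0,\dots,n\},
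\]
using the uniform conditional law if $u$ has probability zero. Then $\sum_aT(a\mid u)\le n+l$.

Given initial letters $x_{1-m:0}$, assign to each word $x_{1:n}\in A^n$ the integer weight
\[
W(x_{1:n})=\prod_{j=1}^nT(x_j\mid x_{j-m:j-1}).
\]
Summing over $x_n,x_{n-1},\dots,x_1$ in turn shows that the total weight is at most $(n+l)^n$. List $A^n$ by decreasing weight, breaking ties lexicographically. The word of rank $r$ then has weight at most $(n+l)^n/r$.

Now take $X_{1-m:0}$ as the initial letters, and let $r$ be the rank of $X_{1:n}$. Because we rounded upward, $W(X_{1:n})\ge\prod_{j=1}^n\big(n\,2^{-Z_j^m}\big)$ almost surely. Hence
\[
\log r\le\sum_{j=1}^nZ_j^m+n\log\Big(1+\frac ln\Big)\le\sum_{j=1}^nZ_j^m+l\log e .
\]

A fixed algorithm recovers $X_{1:n}$ from $n$, $m$, the $m$ initial letters, the $l^{m+1}$ entries of $T$, the number of binary digits of $r$, and those digits. The digits of $r$ take at most $\log r+1$ bits. The other items take $O(l^m\log n)$ bits in self-delimiting form, since $m\le l^m$ and $r\le l^n$. By (K2),
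\[
K_n\le\sum_{j=1}^nZ_j^m+c'\,l^m\log n\qquad\text{almost surely},
\]
where $c'$ depends only on $U$ and the alphabet. Subtracting $S_n=\sum_{j=1}^nZ_j$ and using stationarity, we obtain
\begin{equation}\label{eq:upper}
\E(K_n-S_n)^+\le n\,\varepsilon(m)+c'\,l^m\log n .
\end{equation}
Adding \eqref{eq:lower} and \eqref{eq:upper} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{sec:gauss}

For $k\ge1$ let $g_k=\E[Z_k\mid\F_0]-H$. We first show that
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\|g_k\|_2<\infty,
\end{equation}
and then use this to replace $S_n-nH$ by a martingale.

\subsubsection{Decay of the conditional means}

Fix $k\ge2$. Let $m=\lfloor k/2\rfloor$ and $B=\{g_k>0\}\in\F_0$. We have $\E g_k=0$, and $|g_k|\le\log l$ by \eqref{eq:bounded}. Therefore
\[
\frac{\|g_k\|_2^2}{2\log l}\le\frac12\E|g_k|=\E[\I_B\,g_k]=\cov(\I_B,Z_k)\le\varepsilon(m)+\cov(\I_B,Z_k^m),
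\]
where the last step uses $|\I_B-P(B)|\le1$.

The event $\{Z_k^m>t\}$ depends only on $X_{k-m:k}$, so the covariance of its indicator with $\I_B$ is at most $\alpha(k-m)$. This covariance is also at most $P(Z_k^m>t)\le l\,2^{-t}$. Use the first bound for $t\le3\log k$ and the second for $t>3\log k$. Since $Z_k^m=\int_0^\infty\I_{\{Z_k^m>t\}}\,dt$, Fubini's theorem gives
\[
\cov(\I_B,Z_k^m)=\int_0^\infty\cov\big(\I_B,\I_{\{Z_k^m>t\}}\big)\,dt\le3\,\alpha(k-m)\log k+2l\,k^{-3}.
\]
Thus $\|g_k\|_2^2=O\big(l^{-Ck/2}+k^{-\gamma}\log k+k^{-3}\big)$. As $\gamma>2$, this proves \eqref{eq:sum}.

\subsubsection{The Gaussian limit and its variance}

Define
\[
R_j=\sum_{k\ge1}\E[Z_{j+k}-H\mid\F_j],\qquad D_j=Z_j-H+R_j-R_{j-1}.
\]
The series converges in $L^2$ by \eqref{eq:sum} and stationarity. The tower property gives $\E[Z_j-H+R_j\mid\F_{j-1}]=R_{j-1}$, that is, $\E[D_j\mid\F_{j-1}]=0$. Also, $D_j$ is a fixed square-integrable function of $(X_j,X_{j-1},\dots)$. Hence $\{D_j\}$ is adapted, stationary and ergodic, and Theorem \ref{thm:mart} applies to it. Telescoping gives
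\begin{equation}\label{eq:tele}
S_n-nH=\sum_{j=1}^nD_j+R_0-R_n,\qquad\|R_0-R_n\|_2\le2\|R_0\|_2 .
\end{equation}
It follows that $(S_n-nH)/\sqrt n\rightarrow_dN(0,\E D_1^2)$.

It remains to identify the variance. The $D_j$ are orthogonal, so \eqref{eq:tele} gives $\var(S_n)/n\to\E D_1^2$. On the other hand,
\[
|\cov(Z_0,Z_k)|=|\E[Z_0\,g_k]|\le\|Z_0\|_2\|g_k\|_2,
\]
so the series in \eqref{eq:sigma} converges absolutely. By dominated convergence,
\[
\frac{\var(S_n)}n=\var(Z_0)+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\cov(Z_0,Z_k)\to\sigma^2 .
\]
Hence $\E D_1^2=\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

In Lemma \ref{lem:compare}, take the least $m$ with $l^m\ge n^{1/(1+C)}$. Then $l^m$ and $n\,\varepsilon(m)$ are both $O(n^{1/(1+C)})$. Since $C>1$,
\[
\E|K(X_{1:n})-S_n|=O\big(n^{1/(1+C)}\log n\big)=o(\sqrt n).
\]
So $(K(X_{1:n})-S_n)/\sqrt n\to0$ in probability, and the theorem follows from Lemma \ref{lem:gauss}. \qed

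\end{document}
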